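# A Local Converse of the S-Lemma, up to Bounded Codimension, for the Conic Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a Lorentz cone, the S-lemma expresses the largest eigenvalue of a symmetric Eigenvalue Complementarity Problem (EiCP) as the value of a semidefinite program. We show that, locally and up to a bounded number of dimensions, second-order cone structure is also necessary. Let $K\subseteq\mathbb R^n$ be any proper cone over which this eigenvalue has an exact semidefinite formulation, of any size, in which the matrix $A$ enters only as the linear objective. We prove that the extreme rays of the dual cone fill a set of dimension at least $n-7$. If $n\ge 3212$, then near some boundary point a linear section of $K$ of codimension at most nine coincides with a Lorentz cone. At generic boundary points of positive curvature, codimension three suffices. In these dimensions, the Lorentz cones are therefore the only cones bounded by a nonsingular complex algebraic hypersurface, and the only $p$-order cones, that admit such a formulation.

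**Keywords:** Eigenvalue Problems, Complementarity Problems, Semidefinite Programming, Copositive Cones, Global Optimization.

**AMS Subject Classification:** 90C33, 90C22, 90C26, 14P10, 52A20

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a proper cone, that is, a closed, convex and pointed cone with nonempty interior, and let $K^*$ be its dual. Given matrices $A$ and $B$, with $B$ positive definite (PD), the *Eigenvalue Complementarity Problem* (**EiCP**) over $K$ [19] asks for $\lambda\in\mathbb R$ and $x\neq0$ such that

$$w=(\lambda B-A)x,\qquad x^Tw=0,\qquad x\in K,\quad w\in K^*. \tag{1}$$

Fernandes, Fukushima, Júdice and Sherali [8] study products of the second-order cones $L^m=\{(x_0,\bar x)\in\mathbb R^m:\|\bar x\|\le x_0\}$. They treat symmetric instances by computing stationary points of a Rayleigh quotient. For asymmetric instances they combine enumeration with the Reformulation-Linearization Technique (RLT).

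When $A$ and $B$ are symmetric, the largest solution $\lambda$ of (1) is

$$\lambda_K(A,B)=\max\{x^TAx:\ x\in K,\ x^TBx=1\}. \tag{2}$$

Applied to the symmetric parts of asymmetric matrices, (2) is the eigenvalue bound estimated in [8, Section 5.2]. We ask for which cones (2) can be replaced by a single semidefinite program.

A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. We say that (2) has an *exact semidefinite formulation* if there is a spectrahedral shadow $\mathcal R$, depending only on $K$ and $B$, such that

$$\lambda_K(A,B)=\sup\{\langle A,Y\rangle:\ Y\in\mathcal R\}\quad\text{for all symmetric }A. \tag{3}$$

No bound is imposed on the size of $\mathcal R$. The definition covers any fixed level of an RLT or moment hierarchy built from the constraints of (2), also after a fixed finite partition of the feasible set.

By a *Lorentz cone* we mean the image of some $L^m$ under an injective linear map. Lorentz cones have exact formulations by the S-lemma [15]. So do $\mathbb R_+\times L^m$ [20] and $\mathbb R^n_+$ for $n\le4$ [5]; further examples built from balls and half-spaces appear in [4].

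Negative results start with Scheiderer's discovery of convex semialgebraic sets that are not spectrahedral shadows [18]. Bodirsky, Kummer and Thom [3] proved that the copositive cone of order at least five is such a set, which excludes $K=\mathbb R^n_+$ for $n\ge5$. Nishijima [13] extended this to symmetric cones of rank at least five. Both results concern cones with large symmetry groups. We obtain a structure theorem for arbitrary proper cones.

Let $\gamma(K)$ be the dimension of the union of the extreme rays of $K^*$, defined when $K$ is semialgebraic. Thus $\gamma(L^n)=n-1$ for $n\ge2$, while $\gamma(K)=1$ for polyhedral $K$.

A nonzero point of $\partial K$ is *positively curved* if, near the corresponding point of a compact base of $K$, the boundary of the base is $C^2$ with definite second fundamental form.

A subspace $\Lambda$ is a *local Lorentz section* at $x\in\partial K\setminus\{0\}$ if it contains $x$, it meets the interior of $K$, and $K\cap\Lambda$ coincides near $x$ with a Lorentz cone that spans $\Lambda$.

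**Theorem 1.1.** *Let $K\subseteq\mathbb R^n$ be a proper cone for which (2) has an exact semidefinite formulation. Then $K$ is semialgebraic and:*

1. *$\gamma(K)\ge n-7$.*
2. *If $n\ge3206$, then $K$ has a local Lorentz section of codimension at most $3$ at each point of a dense open subset of its positively curved boundary points.*
3. *If $n\ge3212$, then $K$ has a local Lorentz section of codimension at most $9$ at some boundary point.*

Parts 1 and 3 assume no symmetry, smoothness or curvature. The theorem gives necessary conditions, and its constants have not been optimized. For two classes of cones it yields a complete answer in these dimensions (Corollary 7.1).

Section 2 relates exact formulations to sums of squares, and Section 3 provides three obstructions. Section 4 proves that $K$ has a curved section of bounded codimension. Section 5 shows that the cubic term of a curved boundary essentially involves at most three variables. Section 6 integrates this condition. Consequences and conclusions are given in Sections 7 and 8.

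## 2. Exact Formulations and Sums of Squares

For a closed, possibly nonconvex, cone $X$, let $P(X)$ be the cone of quadratic forms that are nonnegative on $X$. We call $X$ *representable* if $P(X)$ is a spectrahedral shadow.

Duals and affine sections of spectrahedral shadows are spectrahedral shadows [12]. We also use two facts from [2]. A semialgebraic function on an open semialgebraic set is analytic on a dense open subset. A nonempty semialgebraic set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$.

Limits of sets are taken in the Painlevé–Kuratowski sense [16]. Convergence of closed convex sets to a nonempty limit implies convergence of their closed homogenizations and of the duals of these cones. The homogenizing coordinate is denoted by $\omega$.

**Proposition 2.1.** *Problem (2) has an exact semidefinite formulation if and only if $K$ is representable. In that case $K$ is semialgebraic.*

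*Proof.* A matrix $Q$ belongs to $P(K)$ exactly when $\lambda_K(-Q,B)\le0$. Hence (3) makes $P(K)$ the dual cone of $\mathcal R$. Conversely, take $\mathcal R=\{Y\in P(K)^*:\langle B,Y\rangle=1\}$.

If $x\notin K\cup(-K)$, some product of two linear forms in $K^*$ is negative at $x$. Thus $K\cup(-K)=\{x:q(x)\ge0\ \forall q\in P(K)\}$, and $K$ is semialgebraic. ■

The next result is a form of the factorization theorems in [10, 18].

**Proposition 2.2.** *A closed cone $X$ is representable if and only if there is a finite-dimensional space $V$ of real functions on $X$ such that every $q\in P(X)$ is, on $X$, a sum of squares of elements of $V$. In that case $V$ can be chosen to consist of restrictions of semialgebraic functions.*

*Proof.* If $V$ has a basis $\varphi=(\varphi_1,\dots,\varphi_m)$, then $q\in P(X)$ exactly when $q=\varphi^TY\varphi$ on $X$ for some $Y\succeq0$. These equations are linear in $(q,Y)$.

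Conversely, after homogenizing and passing to a face of the semidefinite cone, write $P(X)=\pi(\{Y\in E:Y\succeq0\})$, where the subspace $E$ contains a PD matrix. Let $x$ be any point at which all of $P(X)$ is nonnegative. Conic duality gives $Z(x)\succeq0$ with $\pi(Y)(x)=\langle Y,Z(x)\rangle$ for all $Y\in E$. The choice of least norm is semialgebraic in $x$. Since $\langle Y,Z\rangle=\|Y^{1/2}Z^{1/2}\|_F^2$, we may take for $V$ the span of the entries of $Z(x)^{1/2}$. ■

Part 2 below is a version of the lower semicontinuity of positive semidefinite rank [7].

**Proposition 2.3.** *If $X$ is representable, then so are:*

1. *$X\cap\{q_0=0\}$ for every $q_0\in P(X)$, and in particular every linear section of $X$;*
2. *every limit of cones $T_jX$, where the $T_j$ are invertible linear maps.*

*Proof.* Let $X'$ be the new cone. We first find maps $\iota_j:X'\to X$ such that each $q\in P(X')$ is a pointwise limit of functions $q_j\circ\iota_j$ with $q_j\in P(X)$.

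In case 1, take the inclusion and $q_j=q+\|\cdot\|^2/j+N_jq_0$ with $N_j$ large. In case 2, choose $\iota_j(x)\in X$ with $T_j\iota_j(x)\to x$, and take $q_j=(q+\delta_j\|\cdot\|^2)\circ T_j$ for suitable $\delta_j\to0$. Both choices are possible by compactness of the unit sphere.

Let $V$ be as in Proposition 2.2, let $m=\dim V$, and fix a free ultrafilter on $\mathbb N$. Let $V'$ be the space of pointwise ultralimits of pointwise bounded sequences $g_j\circ\iota_j$ with $g_j\in V$. Every evaluation determinant of order $m+1$ vanishes on $V'$, so $\dim V'\le m$.

Write $q_j=\sum_{i=1}^mg_{ij}^2$. Each sequence $g_{ij}\circ\iota_j$ is pointwise bounded, so $q$ is a sum of squares of elements of $V'$. ■

**Proposition 2.4.**

1. *Suppose that $\varphi_{ij}\to\varphi_i$ pointwise as $j\to\infty$, where $\varphi_1,\dots,\varphi_m$ are linearly independent. If $f_j$ is a sum of squares from $\operatorname{span}_i\varphi_{ij}$ and $f_j\to f$ pointwise, then $f$ is a sum of squares from $\operatorname{span}_i\varphi_i$.*
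2. *Let $V$ be a finite-dimensional space of functions analytic near $u^0\in\mathbb R^k$. If $f$ is the pointwise limit of functions $\sum_ig_{ij}(u^0+\varepsilon_ju)^2$, with $g_{ij}\in V$ and $\varepsilon_j\downarrow0$, then $f$ is a sum of squares of polynomials.*

*Proof.* For part 1, evaluate at $m$ points where the matrix of values of the $\varphi_i$ is nonsingular. This bounds the Gram matrices of the $f_j$, so a subsequence of them converges.

For part 2, choose a basis $\psi_i$ of the germs of $V$ whose lowest-order Taylor forms $\varphi_i$, of degrees $d_i$, are linearly independent. Apply part 1 to $\varepsilon_j^{-d_i}\psi_i(u^0+\varepsilon_ju)\to\varphi_i(u)$. ■

Part 2 is the mechanism behind Scheiderer's local obstruction [18].

## 3. Three Obstructions

Sums of squares of bounded degree cannot certify positivity uniformly on a family of curves that acquires an isolated real point in the limit. Degree bounds of this kind for degenerating curves of genus one were studied by Scheiderer [17]. We need the following elementary version.

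**Lemma 3.1.** *Let $D(s)$ and $h_\tau(s)$ be real polynomials, and let $p_\tau(s)$ and $r_\tau(s)$ be vectors of real polynomials, all depending polynomially on $\tau$. Put*

$$z_\tau^\pm(s)=\frac{p_\tau(s)\pm\sqrt{h_\tau(s)}\,r_\tau(s)}{D(s)} .$$

*Assume that $h_0>0$ and $D\ne0$ on a compact interval $I$ of positive length, and that $h_0(s_*)=0\ne D(s_*)$. Let $z_*=p_0(s_*)/D(s_*)$. Then, for small $\tau>0$, no sum of squares of polynomials of degree at most two agrees with*

$$\beta(z)=\|z-z_*\|^2-\tfrac14$$

*on both arcs $z_\tau^\pm(I)$.*

*Proof.* Suppose that $\beta=\sum_ig_i^2$ on the arcs, along a sequence $\tau\downarrow0$. Write $D^2g_i(z^\pm_\tau)=a_i\pm\sqrt{h_\tau}\,b_i$, where $a_i,b_i$ are polynomials in $s$ of bounded degree. Averaging over the two signs gives the polynomial identity

$$\psi_\tau:=\tfrac12D^4\big(\beta(z^+_\tau)+\beta(z^-_\tau)\big)=\sum_ia_i^2+h_\tau\sum_ib_i^2 .$$

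As $\tau\to0$, the polynomial $\sum_i b_i^2$ stays bounded on $I$, and therefore at $s_*$. Since $h_\tau(s_*)\to0$, we obtain $\psi_0(s_*)\ge0$. However, $\psi_0(s_*)=-D(s_*)^4/4$. ■

**Proposition 3.2.** *Let $k\ge3$, and let $H:\mathbb R^k\to\mathbb R^m$ be a homogeneous quadratic map. Suppose that its components span a space of dimension at least two that contains a PD form. Then no representable closed cone $X$ satisfies*

$$\{(1,u,H(u)):u\in\mathbb R^k\}\subseteq X\subseteq\{(\omega,u,b):\omega b=H(u)\}.$$

*Proof.* Choose independent forms $Q_1,Q_2$ in this span, with $Q_1$ PD, and diagonalize them simultaneously. Restrict $u$ to three coordinates on which they remain independent; this is a linear section of $X$. After changing the sign of $Q_2$ if necessary and subtracting a multiple of $Q_1$, we have

$$Q_1=u_1^2+u_2^2+u_3^2,\qquad Q_2=\mu_2u_2^2+\mu_3u_3^2,\qquad \mu_2,\mu_3>0.$$

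For any $\theta>0$, rescaling $u_2$ and $u_3$ turns these forms into

$$Q_1^\theta=u_1^2+\theta(u_2^2/\mu_2+u_3^2/\mu_3),\qquad Q_2=u_2^2+u_3^2 .$$

For $\theta\ge0$, let $X_\theta=\{\omega b_1=Q_1^\theta(u),\ \omega b_2=Q_2(u)\}$.

Suppose that $X$ is representable and fix $\theta>0$. Forms $F\in P(X_\theta)$ pull back to elements of $P(X)$. By Proposition 2.2, the polynomials $F(1,u,Q^\theta_1,Q_2)$ are sums of squares from one finite-dimensional space of semialgebraic functions. This family of polynomials is invariant under translations and dilations of $u$. By Proposition 2.4(2), all its members are sums of squares of polynomials, necessarily of degree at most two.

A form that is positive on $X_0\setminus\{0\}$ belongs to $P(X_\theta)$ for small $\theta$. Passing to the limit, the same conclusion holds at $\theta=0$ for every such form.

Now let

$$f_\tau=(b_1-u_2)^2+\big(b_2-(3-\tau)b_1-(2+2\tau)u_1\big)^2 .$$

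Its only zero in $X_0$ with $\omega=0$ is the origin. Its zeros with $\omega=1$ are given by

$$u=\big(s,s^2,\pm\sqrt{h_\tau(s)}\big),\qquad h_\tau(s)=s(2-s)\big((s+1)^2+\tau\big).$$

Take $I=[\frac12,1]$, $s_*=-1$ and $z_*=(-1,1,0)$. For $\tau>0$, all these zeros have $u_1\ge0$, so none lies in the ball $\{\beta\le0\}$. Hence $\|u-\omega z_*\|^2-\omega^2/4+Nf_\tau$ is positive on $X_0\setminus\{0\}$ for large $N$. It equals $\beta$ on the arcs, which contradicts Lemma 3.1. ■

Let $M$ be a PD quadratic form and $C$ a cubic form on the same space. We call $(M,C)$ *admissible* if every nonnegative polynomial

$$f(u)=F(1,u,M(u))+C(u),\qquad F\text{ a quadratic form}, \tag{4}$$

is a sum of squares of polynomials.

**Lemma 3.3.** *Admissibility is preserved by:*

1. *replacing $C$ by $cC+M\ell$, where $c\ne0$ and $\ell$ is linear;*
2. *taking limits of $C$ with $M$ fixed;*
3. *restriction to a subspace.*

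*Proof.* For part 1, absorb $M\ell$ into $F$, scale $f$, and replace $u$ by $-u$ if $c<0$.

The cone of sums of squares is closed, so in parts 2 and 3 we may first add $\delta(1+M^2)$ to $f$, with $\delta>0$. The result stays nonnegative under small changes of $C$, which gives part 2.

For part 3, write $u=u'+u''$, with $u'$ in the subspace and $u''$ in a complement. The polynomial $F(1,u',M(u))+C(u)+N\|u''\|^2$ is positive outside a compact set independent of $N\ge0$, and it is positive when $u''=0$. For large $N$ it is therefore nonnegative, and hence a sum of squares. Now set $u''=0$. ■

**Proposition 3.4.** *On $\mathbb R^5$, with coordinates $z=(a,x_1,x_2,t_1,t_2)$, let*

$$C_1=a(t_1^2+t_2^2),\qquad C_2=t_1(at_1-2x_2t_2). \tag{5}$$

*For each $i\in\{1,2\}$, there is a PD form $M$ such that $(M,C_i)$ is not admissible.*

*Proof.* Suppose that $(M,C_i)$ is admissible for all PD forms $M$, and let $\Omega=\{a\ge\|x\|^2\}$. Let $g$ be nonnegative on $\Omega$ and equal to a positive multiple of $C_i$ plus a polynomial of degree at most two. We claim that, on $\partial\Omega$, $g$ is a sum of squares of polynomials of degree at most two.

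For $\theta>0$, put $M_\theta=\|x\|^2+\theta\|z\|^2$. The ellipsoid $\{M_\theta=a\}$ lies in $\Omega$. Thus $g+\theta+N(M_\theta-a)^2$ is nonnegative for large $N$, and by admissibility it is a sum of squares.

On the ellipsoid, $g+\theta$ is consequently a sum of squares of quadratic polynomials. Subtracting multiples of $M_\theta-a$, we may assume that these polynomials do not contain the monomial $a$. The other monomials of degree at most two are linearly independent on $\partial\Omega$. Each point of $\partial\Omega$ is a limit of points of the ellipsoids as $\theta\to0$. The claim follows from Proposition 2.4(1).

For $i=1$, consider

$$f_\tau=\big[a\|t\|^2-2x^Tt+1\big]+(t_1+2a-3x_1+\tau)^2 .$$

The bracket equals $(a-\|x\|^2)\|t\|^2+(x^Tt-1)^2+(x_1t_2-x_2t_1)^2$. Hence $f_\tau\ge0$ on $\Omega$, and its zeros there are given by

$$a=s>0,\qquad t=\frac xs,\qquad x_1=\frac{s(2s+\tau)}{3s-1},\qquad x_2=\pm\frac{\sqrt{h_\tau(s)}}{3s-1},$$

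where $h_\tau=s(3s-1)^2-s^2(2s+\tau)^2$. Here $h_0=s(1-4s)(s-1)^2$, and we take $I=[\frac18,\frac15]$. For $\tau>0$ and $s\ge\frac12$ we have $h_\tau<h_0\le0$. So there is no zero with $a\ge\frac12$.

For $i=2$, consider

$$f_\tau=\big[C_2+t_2^2-2t_1x_1+1\big]+(2a-t_1-5x_1+4+2\tau)^2 .$$

The bracket equals $(a-\|x\|^2)t_1^2+(t_1x_1-1)^2+(t_1x_2-t_2)^2$. Again $f_\tau\ge0$ on $\Omega$, and its zeros there are given by

$$t_1=s\ne0,\qquad x_1=\frac1s,\qquad t_2=sx_2=\pm\sqrt{h_\tau(s)},\qquad a=\frac{1+h_\tau(s)}{s^2},$$

where $h_\tau=\frac12(s-1)^2(s-2)-\tau s^2$. We take $I=[3,4]$. For $\tau>0$ there is no zero with $t_1\le2$.

In both cases, let $s_*=1$, so that $z_*=(1,1,0,1,0)$. For $\tau>0$, the function $f_\tau$ is positive on the compact set $\Omega\cap\{\beta\le0\}$. The claim therefore applies to $g=\beta+Nf_\tau$ with $N$ large. This contradicts Lemma 3.1. ■

## 4. Existence of a Curved Section

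We first relate $\gamma$ to curvature and to limits.

**Proposition 4.1.** *Let $K$ be a proper semialgebraic cone.*

1. *For $3\le j\le\gamma(K)+1$, some $j$-dimensional section through the interior of $K$ has a positively curved boundary point.*
2. *If $T_\varepsilon$ is a semialgebraic family of invertible linear maps and $T_\varepsilon K$ converges to a proper semialgebraic cone $K_0$ as $\varepsilon\downarrow0$, then $\gamma(K_0)\le\gamma(K)$.*

*Proof.* A dense open part of the boundary of a base of $K$ consists of finitely many analytic pieces, each with a second fundamental form of constant rank. The normals along a piece of rank $\kappa$ generate a cone of dimension $\kappa+1$.

The half-spaces defined by all these normals have intersection $K$. By Milman's converse of the Krein–Milman theorem, every extreme ray of $K^*$ is a limit of such normals. Hence some piece has $\kappa\ge\gamma(K)-1$. Take a section through one of its points, spanned by $j-2$ curved tangent directions and an inward direction. This proves part 1.

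For part 2, normalize the dual cones by an interior point of $K_0$. Their compact bases converge. By Carathéodory's theorem, each extreme point of the limit base is a limit of extreme points of these bases. The set of pairs $(\varepsilon,\xi)$, with $\varepsilon>0$ small and $\xi$ extreme in the base of $(T_\varepsilon K)^*$, has dimension $\gamma(K)$. Its frontier has dimension at most $\gamma(K)-1$, as required. ■

The next construction uses projective rescaling of convex sets, an idea that goes back to Benzécri [1].

**Proposition 4.2.** *Let $K\subseteq\mathbb R^n$, $n\ge2$, be proper and semialgebraic. There are integers $k\ge0$ and $m\ge1$ with $n=1+k+m$, a proper semialgebraic cone $G\subseteq\mathbb R^m$, and a quadratic map $H:\mathbb R^k\to G$ vanishing only at the origin, such that*

$$K_0=\operatorname{cl}\operatorname{cone}\{(1,u,b):\ b-H(u)\in G\} \tag{6}$$

*is a limit of $K$ as in Proposition 4.1(2). The section $u=0$ of $K_0$ is $\mathbb R_+\times G$.*

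*Proof.* Let $S\subseteq\mathbb R^{n-1}$ be a compact base of $K$, with support function $\sigma$. Choose a small open set on which $\sigma$ is analytic and its Hessian has constant rank $k$. There, $\nabla\sigma$ maps onto a $k$-dimensional analytic manifold $Z\subseteq\partial S$, with fibres of dimension $m=n-1-k\ge1$.

The cone $N(z)$ of inner normals of $S$ is outer semicontinuous in $z$. Its restriction to $Z$ is therefore continuous at some point $z^0=\nabla\sigma(\xi^0)$ [16, Theorem 5.55]. Choose coordinates $(u,b)$ in which $z^0=0$ and, locally,

$$Z=\{(u,\zeta(u))\},\qquad \zeta(u)=H(u)+O(\|u\|^3).$$

Normals annihilate the tangent spaces of $Z$. The tangent cone of $S$ at $0$ is thus of the form $\mathbb R^k\times G$, and $N(0)=\{0\}\times G^*$. The cone $G^*$ has interior because $-N(0)$ contains an $m$-dimensional fibre of $\nabla\sigma$. The cone $G$ has interior because $S$ does. So $G$ is proper, and $Z\subseteq S$ gives $H(u)\in G$.

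For small $\eta$ and all $x\in S$, we have $(\xi^0+\eta)^Tx\le\sigma(\xi^0+\eta)\le c\|\eta\|^2$. Taking for $\eta$ a small fixed multiple of $x$ gives $-(\xi^0)^Tx\ge c'\|x\|^2$ with $c'>0$. Hence $H(u)\ne0$ for $u\ne0$.

We show that $S_\varepsilon=\{(u,b):(\varepsilon u,\varepsilon^2b)\in S\}$ converges to $S_0=\{b-H(u)\in G\}$.

Let $(u_\varepsilon,b_\varepsilon)\in S_\varepsilon$ converge to $(u,b)$, and let $\xi\in G^*$. By continuity, there are inner normals at $(\varepsilon u_\varepsilon,\zeta(\varepsilon u_\varepsilon))$ whose $b$-components $\xi_\varepsilon$ converge to $\xi$. Then $\xi_\varepsilon^T(\varepsilon^2b_\varepsilon-\zeta(\varepsilon u_\varepsilon))\ge0$, and in the limit $\xi^T(b-H(u))\ge0$.

Conversely, let $g\in\operatorname{int}G$. Then $(0,sg)\in\operatorname{int}S$ for some $s>0$, so $(\varepsilon u,\zeta(\varepsilon u)+sg)\in S$ for small $\varepsilon$. By convexity, $(\varepsilon u,\zeta(\varepsilon u)+\varepsilon^2g)\in S$. Thus $(u,H(u)+g)$ is a limit of points of $S_\varepsilon$.

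Finally, the recession cone of $S_0$ is $\{0\}\times G$. This shows that $K_0$ is proper and identifies its section $u=0$. ■

**Proposition 4.3.** *Write $\Delta(K)=\dim K-\gamma(K)$. If the cone $K$ in Proposition 4.2 is representable, then $\Delta(K)\le\Delta(G)+3$. If moreover $m=1$, then $\Delta(K)\le1$.*

*Proof.* The cone $K_0$ is representable, and $\gamma(K)\ge\gamma(K_0)$. For $u^0\in\mathbb R^k$, the face of $K_0^*$ that annihilates $(1,u^0,H(u^0))$ consists of the functionals

$$(\omega,u,b)\mapsto\xi^T\big(b-2H(u^0,u)+\omega H(u^0)\big),\qquad\xi\in G^*. \tag{7}$$

This face is isomorphic to $G^*$, so $\gamma(K_0)\ge\gamma(G)$. That proves the first inequality when $k\le2$.

Suppose now that $k\ge3$ or $m=1$. Any interior point of $G^*$ gives a PD combination of the components of $H$. By Proposition 3.2, or trivially when $m=1$, we may write $H(u)=\|u\|^2e$ with $e\in G\setminus\{0\}$.

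We claim that $G^*\cap e^\perp$ has only finitely many extreme rays. This is clear if $m=1$. Otherwise $k\ge3$. Write $b=se+\varepsilon y$, with $y$ in a complement of $\mathbb Re$, and let $G'$ be the closure of the projection of $G$ onto that complement. As $\varepsilon\downarrow0$,

$$\{(u,s,y):(s-\|u\|^2)e+\varepsilon y\in G\}\ \longrightarrow\ \{s\ge\|u\|^2,\ y\in G'\}.$$

Indeed, limit points satisfy the conditions on the right because $G$ is pointed. Conversely, points with $s>\|u\|^2$ and $y\in G+\mathbb Re$ belong to the left side for small $\varepsilon$. It follows that $L^{k+2}\times G'$ is representable.

The dual of $G'$ is $G^*\cap e^\perp$. If the claim fails, Proposition 4.1(1), applied to $G'$ modulo its lineality space, gives a three-dimensional section with a positively curved point. Parabolic rescaling at that point converges to $L^3$. Hence $L^3\times L^4$ is representable.

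Write these two cones by means of the inequalities $\omega b_1\ge u_1^2$ and $\omega'b_2\ge u_2^2+u_3^2$. By Proposition 2.3(1), we may impose $\omega=\omega'$ and equality in both. The resulting cone contradicts Proposition 3.2, and the claim is proved.

Thus the vectors $\xi$ on extreme rays of $G^*$ with $\xi^Te>0$ form a set of dimension $\gamma(G)$. For such $\xi$, the functional (7) determines $(\xi,u^0)$. Therefore $\gamma(K_0)\ge k+\gamma(G)$, and $\Delta(K)\le\Delta(G)+1$. When $m=1$, we have $\Delta(G)=0$. ■

*Proof of Theorem 1.1(1).* Apply Proposition 4.2 to $K$, then to the resulting cone $G$, and continue until a half-line is reached. Let $G_j$ be the cone obtained after $j$ steps. By Proposition 2.3, applied to rescalings and sections of the last factor, $\mathbb R_+^j\times G_j$ is representable. So is its section $G_j$.

A fourth step would make $\mathbb R^5_+$ representable. This is impossible, because the cone of copositive matrices of order five is not a spectrahedral shadow [3, Corollary 3.18]. There are thus at most three steps, and the last has $m=1$. Proposition 4.3 gives $\Delta(K)\le3+3+1=7$. ■

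## 5. The Cubic Term of the Boundary

At a positively curved analytic point of the boundary of a base $S$, choose affine coordinates $(u,a)\in\mathbb R^k\times\mathbb R$, with $k=n-2$, in which $S$ is locally given by

$$a\ge h(u)=M(u)+C(u)+O(\|u\|^4). \tag{8}$$

Here $M$ is a PD quadratic form and $C$ is a cubic form.

**Proposition 5.1.** *If $K$ is representable, then $(M,C)$ is admissible at each point of a dense open subset of the positively curved boundary points.*

*Proof.* Choose a point near which the boundary, and the restrictions to it of the functions in Proposition 2.2, are analytic. Let $f\ge0$ be as in (4). After adding $\delta(1+M^2)$, we may assume that $f>0$ and that the coefficient of $a^2$ in $F(\omega,u,a)$ is positive. Consider the quadratic polynomial

$$q_\varepsilon(u,a)=F(1,u/\varepsilon,a/\varepsilon^2)+\varepsilon^{-3}\big(a-M(u)\big).$$

Then $q_\varepsilon(\varepsilon u,h(\varepsilon u))\to f(u)$. By Propositions 2.2 and 2.4(2), it suffices to show that $q_\varepsilon\ge0$ on $S$ for small $\varepsilon$.

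By (8), convexity and compactness, there are positive constants such that, on all of $S$,

$$a\ge c_0\|u\|^2,\qquad a\ge M(u)+C(u)-c_1\|u\|^4 .$$

Put $\hat u=u/\varepsilon$ and $\hat a=a/\varepsilon^2$. Since $\varepsilon\|\hat u\|$ is bounded on $S$,

$$\frac{\hat a-M(\hat u)}{\varepsilon}\ \ge\ C(\hat u)-c_1\varepsilon\|\hat u\|^4\ \ge\ -c_2\hat a^{3/2}. \tag{9}$$

Also $F(1,\hat u,\hat a)\ge c_3\hat a^2-c_4(1+\hat a^{3/2})$. Hence $q_\varepsilon>0$ whenever $\hat a$ exceeds a constant independent of $\varepsilon$.

Suppose that $q_\varepsilon<0$ at points of $S$ along a sequence $\varepsilon\to0$. The rescaled points are bounded, so a subsequence converges to some $(\hat u,\hat a)$. The left side of (9) is bounded along it, which forces $\hat a=M(\hat u)$. Then (9) gives $\liminf q_\varepsilon\ge f(\hat u)>0$, a contradiction. ■

We identify forms with their symmetric multilinear versions. The *kernel* of a cubic form $T$ is $\ker T=\{y:T(y,\cdot,\cdot)=0\}$. Its codimension is the number of *essential variables* of $T$.

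**Lemma 5.2.** *If a real cubic form $T$ has at least four essential variables, then $C_1$ or $C_2$ is a limit of forms $T\circ J$, where the $J$ are linear maps defined on $\mathbb R^5$.*

*Proof.* Restrict $T$ to a complement of its kernel, of dimension $p\ge4$. If $p\ge5$, its restriction to some hyperplane still has trivial kernel. To see this, suppose that for each nonzero linear form $\ell$ there is $v\ne0$ such that $\ell(v)=0$ and $\ell$ divides the nonzero quadratic form $\partial_vT$. Each $v$ serves at most two hyperplanes, so these vectors fill a set of dimension $p$. They satisfy $3T(v)=(\partial_vT)(v)=0$, which forces $T=0$. We may therefore assume that $p=4$.

Suppose first that $T$ has a real linear factor $t$. Write $T=t(Q+ta)$, where $a$ is linear and $Q$ is a quadratic form in the other three coordinates. If $Q$ is definite on a plane, restrict these coordinates to that plane, replace $t$ by $\varepsilon t$, and divide by $\varepsilon$. The limit is equivalent to $C_1$. Otherwise $Q$ has at most one positive and one negative eigenvalue. Since there are four essential variables, $Q=xy$ with $t,a,x,y$ independent, and $T$ is equivalent to $C_2$.

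If $T$ has no real linear factor, then it is irreducible over $\mathbb C$. A projective surface with everywhere degenerate second fundamental form is a plane, a cone, or the tangent surface of a nonplanar curve [9]. The first two cases are excluded by $\ker T=0$. A tangent surface is singular along its curve. A cubic singular along a nonplanar curve would contain all its secants, which are dense in projective space. So the third case is excluded as well.

Since $T$ changes sign, its smooth real zeros are Zariski dense in the surface. At one of them the second fundamental form is therefore nondegenerate. In suitable coordinates $(t,a,x)$, with $x\in\mathbb R^2$,

$$T=t^2a+tQ(a,x)+T'(a,x),$$

where $Q(0,x)$ has rank two. Replace $(a,x)$ by $(\varepsilon^2a,\varepsilon x)$ and divide by $\varepsilon^2$. The limit $t(ta+Q(0,x))$ is covered by the preceding paragraph on reducible forms. ■

**Theorem 5.3.** *If $(M,C)$ is admissible on $\mathbb R^k$ and $k\ge3204$, then there is a unique linear form $\ell$ such that $C-M\ell$ has at most three essential variables.*

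*Proof.* Fix a subspace $E$ of dimension $8$. We first find a subspace $Y$ of dimension $5$, $M$-orthogonal to $E$, and a linear form $\ell_E$ on $E$, such that

$$C(v+y)=C(v)+\ell_E(v)M(y),\qquad v\in E,\ y\in Y. \tag{10}$$

The use of Tverberg's theorem below follows an argument of Knill, Laflamme and Viola [11].

The conditions $M(v,y)=0$ and $C(v,v',y)=0$, for all $v,v'\in E$, amount to $44$ linear equations in $y$. Among their solutions, choose successively $M$-orthonormal vectors $y_1,\dots,y_{352}$ with $C(v,y_i,y_j)=0$ for $i\ne j$ and all $v\in E$. This is possible because $k>44+9\cdot351$.

Tverberg's theorem [21] states that $(r-1)(d+1)+1$ points of $\mathbb R^d$ can be divided into $r$ groups whose convex hulls have a common point. Apply it, with $r=40$ and $d=8$, to the linear forms $3C(\cdot,y_i,y_i)$ on $E$. Let $\ell_E$ be the common point.

For each group, form the vector $\sum_i\sqrt{\alpha_i}\,y_i$, where the $\alpha_i$ are the convex weights of that group. These $40$ vectors are $M$-orthonormal, and on their span $3C(v,y,y)=\ell_E(v)M(y)$.

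A real cubic form in $j+\binom{j+2}3$ variables vanishes on some $j$-dimensional subspace [6]. With $j=5$, this provides a subspace $Y$ of the span on which $C=0$. This proves (10).

Put $T_E=C|_E-M\ell_E$. By (10) and Lemma 3.3, the cubic $v+y\mapsto T_E(v)$ is admissible with $M$ on $E\oplus Y$.

Let $M'$ be any PD form on $\mathbb R^5$, and let $J:\mathbb R^5\to E$ be linear. For small $s>0$, choose a linear map $J':\mathbb R^5\to Y$ with

$$M(J'z)=M'(z)-s^2M(Jz).$$

Restriction to the image of $sJ+J'$ shows that $(M',T_E\circ J)$ is admissible. By Lemma 3.3(2), Lemma 5.2 and Proposition 3.4, $T_E$ has at most three essential variables.

It remains to assemble the forms $\ell_E$. In dimension at least three, $M\ell$ has trivial kernel whenever $\ell\ne0$. A difference of two cubics with at most three essential variables each has at most six. Hence, on every subspace $W$ of dimension at least $7$, at most one linear form $\ell_W$ has the required property. In dimensions $7$ and $8$ such a form exists, and these forms are compatible with restriction.

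Any two $7$-dimensional subspaces containing a vector $v$ are joined by a chain of such subspaces, with consecutive members lying in a common $8$-dimensional subspace. Thus $\ell(v)=\ell_W(v)$ is well defined. It is linear because any two vectors lie in a common $W$.

Finally, suppose that $T=C-M\ell$ has at least four essential variables. Then there are vectors $v_1,\dots,v_4$ and $z_1,\dots,z_4$ with $\det[T(v_i,z_j,z_j)]\ne0$. For an $8$-dimensional subspace $E$ containing them, $T_E$ has at least four essential variables, a contradiction. ■

## 6. Construction of the Lorentz Sections

The Maschke–Pick–Berwald theorem [14] states that a nondegenerate hypersurface whose cubic term is everywhere of the form $M\ell$ is a quadric. We need a version for a cubic term with a large kernel.

Let the boundary of $S$ be locally the graph of an analytic function $h$ with PD Hessian. Put $X(x)=(1,x,h(x))$, and let $M_x$ and $C_x$ be the quadratic and cubic Taylor terms of $h$ at $x$.

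**Proposition 6.1.** *Suppose that, on an open set, $C_x=M_x\ell_x+T_x$, where $\ell_x$ is analytic in $x$ and $U_x=\ker T_x$ has constant dimension $j\ge3$. Then $K$ has a local Lorentz section of dimension $j+2$ at $X(x)$ for every $x$ in this set.*

*Proof.* For each $x$, use the linear coordinates $(\omega,u,a)$ of a vector $(\omega,\xi,\eta)$ given by

$$u=\xi-\omega x,\qquad a=\eta-\omega h(x)-\nabla h(x)^Tu .$$

The derivative of the linear form $a$ with respect to $x$, in a direction $y$, is $-2M_x(y,u)$. For a function $\rho(x)$ to be chosen, define

$$q_x=\omega a-M_x(u)-a\,\ell_x(u)-\rho(x)a^2 .$$

This quadratic form has signature $(1,k+1)$, and

$$q_x(X(x+u))=T_x(u)+\Phi_x(u)+O(\|u\|^5)$$

for a quartic form $\Phi_x$. Let $q'_v$ and $T'_v$ denote the derivatives of $x\mapsto q_x$ and $x\mapsto T_x$ in the direction $v$. Differentiating with $x+u$ fixed gives

$$q'_v(X(x+u))=-3T(v,u,u)+\big[T'_v(u)-4\Phi(v,u,u,u)\big]+O(\|u\|^4). \tag{11}$$

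*(i) Choice of $\rho$.* A quadratic form whose value at $X(x+u)$ is $O(\|u\|^3)$ is a linear combination of $q$, $a^2$ and the products $au_i$. For $y\in U$, (11) therefore gives

$$q'_y=\alpha_yq+a\,m_y(u)+\delta_ya^2,\qquad \alpha_yT+Mm_y=T'_y-4\Phi(y,\cdot,\cdot,\cdot), \tag{12}$$

where $m_y$ is a linear form depending linearly on $y$.

Let $y',y''$ be vector fields in $U$. Differentiating $T(y',y'',z)=0$ shows that $T'_y(y',y'',z)=0$ for all $z$. Hence (12) yields

$$M(y',y'')m_y(z)+M(y',z)m_y(y'')+M(y'',z)m_y(y')=-12\,\Phi(y,y',y'',z).$$

The right side is symmetric in $y$ and $y'$. Given $y\in U$ and any $z$, choose an $M$-unit vector $y'=y''\in U$ that is $M$-orthogonal to both; this is possible since $j\ge3$. Exchanging $y$ and $y'$ gives

$$m_y(z)=M(y,z)\,m_{y'}(y').$$

Thus $m_y$ vanishes on the $M$-orthogonal complement of $y$. By linearity in $y$, we have $m_y=\kappa(x)M(y,\cdot)$ on $U$.

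Adding $\tilde\rho$ to $\rho$ adds $4\tilde\rho M(y,\cdot)$ to $m_y$. We can therefore choose an analytic $\rho$ such that

$$q'_y=\alpha_yq+\delta_ya^2,\qquad y\in U. \tag{13}$$

*(ii) Integrability.* For vector fields $y,y'$ in $U$, differentiating (13) gives

$$q'_{[y,y']}\equiv-4a\,M(\delta_{y'}y-\delta_yy',\,u)\pmod{\operatorname{span}(q,a^2)} . \tag{14}$$

The value of this form at $X(x+u)$ is $O(\|u\|^3)$. By (11), $[y,y']\in U$, so $U$ is integrable.

Now (13) applies to $[y,y']$, and (14) forces $\delta_{y'}y=\delta_yy'$. Taking independent $y,y'$ shows that $\delta_y=0$. Hence $q_x$ is constant, up to a nonzero factor, along each leaf of $U$.

*(iii) The span of a leaf.* Choose local coordinates in which the leaves are the level sets of $\theta=(\theta_1,\dots,\theta_{k-j})$, and let $v_i=\partial/\partial\theta_i$. A suitable multiple $\hat q=\nu(x)q_x$, with $\nu>0$, depends only on $\theta$. Fix a connected leaf. On it, $\hat q$ and $\hat q_i=\partial\hat q/\partial\theta_i$ are fixed quadratic forms.

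At every point $x$ of the leaf, (11) gives

$$\hat q_i(X(x+u))=-3\nu T(v_i,u,u)+O(\|u\|^3).$$

So, in the coordinates at $x$, the form $\hat q_i$ has no terms in $\omega^2$ or $\omega u$. Choose $\mu_i(x)$ so that $r_i=\hat q_i-\mu_i(x)\hat q$ has no term in $\omega a$. Then $X(x)\in\ker r_i$.

The continuous function $\mu_i$ takes its values among the finitely many roots of $\det(\hat q_i-\mu\hat q)$. It is therefore constant on the leaf. Consequently, the fixed subspace $\Lambda=\bigcap_i\ker r_i$ contains the image of the leaf under $X$. When $j=k$, we take $\Lambda=\mathbb R^n$.

On the hyperplane $a=0$, the form $r_i$ equals $-3\nu T(v_i,u,u)$. A vector of $\Lambda$ with $a=0$ thus satisfies $T(v_i,u,\cdot)=0$ for all $i$. The $v_i$ span a complement of $U$, so $u\in U$. Hence $\dim\Lambda\le j+2$.

On the other hand, $\Lambda$ contains $X(x)$ and the $j$ tangent directions of the leaf, all with $a=0$. It also contains nearby points of the leaf, where $a>0$. Therefore $\dim\Lambda=j+2$, and $\Lambda$ is transversal to $\partial K$ at $X(x)$.

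The subspace $\Lambda$ contains the null vector $X(x)$ of $\hat q$ and a vector that is not $\hat q$-orthogonal to it. So $\hat q|_\Lambda$ has signature $(1,j+1)$.

Near $X(x)$, both $\Lambda\cap\partial K$ and $\Lambda\cap\{\hat q=0\}$ are manifolds of dimension $j+1$. Both contain the cone over the leaf, which has the same dimension, so they coincide near $X(x)$. Since $K$ and $\{\hat q\ge0\}$ both lie on the side of increasing $a$, $\Lambda$ is a local Lorentz section. ■

*Proof of Theorem 1.1(2) and (3).* Let $n\ge3206$, so that $k=n-2\ge3204$. Proposition 5.1 and Theorem 5.3 give the decomposition $C_x=M_x\ell_x+T_x$ on a dense open subset of the positively curved points, with $\dim U_x\ge k-3$.

The form $\ell_x$ is unique, and hence semialgebraic in $x$. On a smaller dense open subset it is analytic and $\dim U_x$ is locally constant. Proposition 6.1 gives local Lorentz sections of dimension at least $n-3$. This proves part 2.

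Let $n\ge3212$. By part 1 and Proposition 4.1(1), some section of dimension $n-6$ through the interior of $K$ has a positively curved point. This section is representable by Proposition 2.3. Applying part 2 to it gives a local Lorentz section of $K$ of dimension at least $n-9$. ■

## 7. Consequences for Particular Cones

**Corollary 7.1.** *Let $K\subseteq\mathbb R^n$ be a proper cone, with $n\ge3212$.*

1. *Suppose that $\partial K\subseteq\{g=0\}$ for a nonconstant real form $g$ whose gradient has no nonzero complex zero. Then (2) has an exact semidefinite formulation if and only if $K$ is a Lorentz cone.*
2. *For $K=\{(x_0,\bar x):\|\bar x\|_p\le x_0\}$, with $1\le p\le\infty$, such a formulation exists if and only if $p=2$.*
3. *If $\partial K\setminus\{0\}$ is real analytic and such a formulation exists, then a dense open subset of $\partial K$ is covered by linear sections of $K$ of codimension at most $3$ that are Lorentz cones.*

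*Proof.* The "if" statements follow from the S-lemma.

For part 1, take a local Lorentz section $\Lambda=\{\ell_1=\dots=\ell_c=0\}$, with $c\le9$ and quadratic form $q$. The form $g|_\Lambda$ vanishes on an open part of the irreducible quadric $\{q=0\}$. Hence

$$g=qg_0+\ell_1g_1+\dots+\ell_cg_c$$

for some forms $g_i$. If $\deg g\ge3$, the at most $20$ forms $q,\ell_i,g_i$ are zero or have positive degree. They have a common nonzero complex zero, and $\nabla g$ vanishes there. So $g$ is a nondegenerate quadratic form. Its zero set contains the boundary of the convex cone $K$, which is therefore a Lorentz cone.

For part 2, the cones with $p=1$ and $p=\infty$ are polyhedral, and Theorem 1.1(1) excludes them. Let $1<p<\infty$ and $p\ne2$. Points of the unit sphere with positive coordinates $x_i$ are positively curved. Up to a nonzero factor and a term $M\ell$, the cubic term at such a point is the restriction of $\sum_ix_i^{p-3}u_i^3$ to the tangent hyperplane.

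If $K$ were representable, Proposition 5.1 and Theorem 5.3 would express this diagonal cubic, at some such point, as a sum of five products of a linear and a quadratic form. It would then have a nonzero complex singular point. This is impossible because all its coefficients are nonzero.

For part 3, positively curved points exist, and they are dense by analyticity. Let $\Lambda$ be a section from Theorem 1.1(2). The relative boundary of $K\cap\Lambda$, with the origin removed, is a connected analytic manifold. The Lorentzian form vanishes on an open subset of it, and hence on all of it. Thus $K\cap\Lambda$ is a Lorentz cone. ■

**Remark 1.** Some loss of codimension in Theorem 1.1(3) is unavoidable. The cone $\mathbb R_+\times L^{n-1}$ is representable [20], and it has no positively curved boundary point. The best possible constant in high dimension therefore lies between $1$ and $9$.

**Remark 2.** The feasible set in (3) does not depend on $A$. Our results make no claim about approximate formulations, about relaxations built from the optimality conditions of a given instance, or about adaptive branching as in [8].

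## 8. Conclusions

We have shown that, in high dimension, an exact semidefinite formulation of the largest complementary eigenvalue forces second-order cone structure. The cone must agree locally with a Lorentz cone on a section of codimension at most nine, and of codimension at most three at generic positively curved points. By Proposition 2.1, the same is true of every proper cone in these dimensions whose copositive cone is a spectrahedral shadow.

A complete classification remains open. We do not know whether the codimension in Theorem 1.1(2) can be reduced to zero. The first case to decide is whether $(\|u\|^2,u_1^3)$, the pair that arises from bodies of revolution, is admissible in every dimension. The large threshold on $n$ comes from the construction of $Y$ in Theorem 5.3, and a more economical construction would extend the results to smaller cones.
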